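# Optimal Worst-Case Transition Evaluation for Robust Average-Reward MDPs Beyond Rectangularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for robust average-reward Markov decision processes (RAMDPs) must repeatedly find a worst-case transition kernel. For general convex ambiguity sets, the guarantees for the Langevin method used for this task are exponential in both the kernel dimension $S^2A$ and the inverse accuracy $1/\delta$. This paper asks how many convex programs over the ambiguity set are really needed. With $S$ states, any number $A\ge2$ of actions, and bounded mixing time, the answer is $(\Theta(1)/\delta)^{(S-1)/2}$. The upper bound comes from a variational formula that writes the average cost as the maximum of an $(S-1)$-parameter family of concave functions of the kernel, with only a quadratic loss when the parameter is inexact. The lower bound holds for randomized algorithms and for chains that mix in one step. For fixed $S\ge4$, we also show that a polylogarithmic dependence on the mixing time is necessary and sufficient.

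## 1. Introduction

Markov decision processes (MDPs) model sequential decisions under known dynamics, but in practice the dynamics are estimated. Robust MDPs (Iyengar, 2005; Nilim & El Ghaoui, 2005) account for the resulting error by judging a policy against the worst kernel in an *ambiguity set*. Dynamic programming finds this kernel when the set is rectangular. For general convex sets, the task is NP-hard (Wiesemann et al., 2013).

Wang et al. (2025) study this *worst-case transition evaluation problem* under the average-reward criterion. For general ambiguity sets they propose projected Langevin dynamics, which searches all $S^2A$ coordinates of the kernel and accesses the set only through projections. NP-hardness does not tell us how many projections are unavoidable, or whether more elaborate convex subproblems would help. We therefore ask:

> How many convex programs over the ambiguity set does it take to find a $\delta$-worst-case kernel, and how does this number depend on the states, the actions, and the mixing time?

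Our first contribution is a deterministic algorithm that solves $(O(t_{\rm mix})/\delta)^{(S-1)/2}$ convex programs. This count involves neither the number of actions nor the distribution mismatch coefficient. A grid over differential value functions would give the exponent $S-1$. We halve it by searching over a single vector that combines the value function with the stationary distribution.

Our second contribution is a matching lower bound of $(\Omega(1)/\delta)^{(S-1)/2}$. It applies to every randomized method built from projections, linear optimization, or any other convex programs over the ambiguity set.

Our third contribution concerns slow mixing. For fixed $S$, the polynomial dependence on $t_{\rm mix}$ can be replaced by a factor $\log^{2S-1}(2t_{\rm mix}/\delta)$, and a factor $\log^{S-3}t_{\rm mix}$ is necessary. Ergodicity alone therefore gives no finite bound, even for four states and a fixed accuracy.

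**Notation.** We write $\mathbf 1$ for the all-ones vector, $\Delta^S$ for the probability simplex, and $\Delta^S_{++}$ for its strictly positive points. Products, quotients, logarithms, and exponentials of vectors are entrywise. The Euclidean norm is $\|\cdot\|$, and ${\rm sp}(y)=\max_sy_s-\min_sy_s$. Throughout, $n:=S-1\ge1$ and $\delta\in(0,1]$.

### 1.1. Related Work

**Non-rectangular robust MDPs.** The closest results are the Langevin guarantees of Li et al. (2023) for discounted costs, and of Wang et al. (2025) and Li et al. (2025) for average costs. They are exponential in the dimension of the ambiguity set. Kumar et al. (2025) exploit the special structure of norm balls. Wang & Si (2026) study optimal history-dependent policies, and Kitamura et al. (2026) give counterexamples to subgradient dominance for policy optimization. Our results concern the evaluation of a fixed policy.

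**Global optimization and variational formulas.** Vavasis (1992) approximates a quadratic program with $k$ eigenvalues of the wrong sign using $O(\delta^{-k/2})$ convex programs. That method does not apply here, because the average cost is not quadratic and its directions of positive curvature change with the kernel. Our formula resembles the max-min formula of Donsker & Varadhan (1975) for principal eigenvalues, and its proof refines the classical monotonicity of relative entropy along a Markov chain. Our lower bounds use the standard device of hiding one of many small perturbations (Nemirovski & Yudin, 1983), here caps on a convex body (cf. Dudley, 1974).

## 2. Preliminaries

### 2.1. Robust Average-Reward Markov Decision Processes

We use the model of Wang et al. (2025). There are $S$ states, $A$ actions, costs $c_{sas'}\in[0,1]$, and a nonempty compact convex ambiguity set $\mathcal P\subseteq(\Delta^S)^{S\times A}$.

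**Assumption 2.1.** Every stationary policy and every $p\in\mathcal P$ induce an irreducible, aperiodic Markov chain.

The *mixing time* of a transition matrix $P$ is the least $t\ge1$ at which every row of $P^t$ is within $1/4$ of the stationary distribution in $\ell_1$. Its maximum over policies and kernels is $t_{\rm mix}$. The *mismatch coefficient* $M$ is the largest ratio between two stationary probabilities of the same state, again over policies and kernels.

Fix a stationary policy $\pi$, and let $J(p)$ be its long-run average cost under $p$. A kernel $\hat p\in\mathcal P$ is *$\delta$-worst-case* if
$$J(\hat p)\ge\max_{p\in\mathcal P}J(p)-\delta .$$

### 2.2. Differential Value Functions

A *chain* is a pair $(P,c)$ consisting of a stochastic matrix and a vector in $[0,1]^S$. Each kernel induces the chain
$$P^p_{ss'}=\sum_a\pi_{sa}p_{sas'},\qquad c^p_s=\sum_{a,s'}\pi_{sa}p_{sas'}c_{sas'},$$
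which is linear in $p$. An irreducible chain has a stationary distribution $d\in\Delta^S_{++}$ and an average cost $J=d^\top c$. Its differential value function $v$ solves $c+Pv-v=J\mathbf 1$ and is unique up to an additive constant. For $\mu\in\Delta^S$ and $u\in\mathbb R^S$, it follows that
$$\mathcal L(\mu,u):=\mu^\top(c+Pu-u)=J+\mu^\top(P-I)(u-v).\tag{1}$$

### 2.3. Access to the Ambiguity Set

**Definition 2.2** (Query). A *query* is a concave, upper semicontinuous function $F:(\Delta^S)^{S\times A}\to\mathbb R$. Its answer is the maximizer of $F$ over $\mathcal P$ with the smallest Euclidean norm.

Projections and linear optimization steps are queries. An algorithm knows $\pi$, the costs, and an integer $T\ge t_{\rm mix}$, and it learns about $\mathcal P$ only through queries. Evaluating $J$ or its derivatives requires no query.

Let $\mathcal K(S,A,T,\delta)$ be the least number of queries with which some randomized algorithm returns a $\delta$-worst-case kernel with probability at least $1/2$ on every such instance.

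## 3. Concave Minorants for Worst-Case Transition Evaluation

This section approximates $J$ from below by the maximum of a small number of concave functions. Section 3.1 constructs these functions, Section 3.2 turns them into an algorithm, and Section 3.3 treats slow mixing and implementation by projections. Proofs are in the appendix.

### 3.1. A Variational Formula for the Average Cost

A *critic* is any map $u:\Delta^S_{++}\to\mathbb R^S$. It assigns a guessed value function to each state distribution. Define
$$\Phi_u(P,c):=\inf_{\mu\in\Delta^S_{++}}\mathcal L(\mu,u(\mu)),\qquad \Phi_u(p):=\Phi_u(P^p,c^p).$$

**Lemma 3.1** (Concave Minorants). *For every critic, $\Phi_u$ is concave and upper semicontinuous, and $\Phi_u\le J$ on irreducible chains.*

A constant critic loses an amount of first order in its distance from $v$. To do better, fix $\kappa>0$. For a positive vector $m$, define the *entropic critic*
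$$u_m(\mu):=\kappa\log(m/\mu),\qquad \Phi_m:=\Phi_{u_m}.$$
Rescaling $m$ does not change $\Phi_m$, so this family has $S-1$ parameters. Explicitly,
$$\Phi_m(P,c)=\inf_\mu\Big\{\mu^\top\big(c+\kappa(P-I)\log m\big)+\kappa\sum_{s,s'}P_{ss'}\,\mu_s\log\frac{\mu_s}{\mu_{s'}}\Big\}.$$
The last sum is convex in $\mu$ and is at least $1-S$. Hence $\Phi_m$ is finite, and maximizing it over $\mathcal P$ is a convex-concave saddle point problem.

**Theorem 3.2** (Variational Formula). *For every irreducible chain and every $\kappa>0$,*
$$J=\max_{m>0}\Phi_m(P,c).$$
*Moreover, if $m=d\,e^{v/\kappa+x}$ with $\|x\|_\infty\le1$, then*
$$0\le J-\Phi_m(P,c)\le\kappa\|x\|_\infty^2 .$$

It is thus enough to know the product $d\,e^{v/\kappa}$ of a worst-case kernel to accuracy about $\sqrt\delta$. Neither factor is needed separately.

*Remark 3.3.* Let $m$ be as in Theorem 3.2 for a kernel $p^\star$. For $p\in\mathcal P$, put $G(p)_{sas'}=d^p_s\pi_{sa}\big(c_{sas'}+\kappa\log(m_{s'}/d^p_{s'})\big)$. Taking $\mu=d^p$ in the definition of $\Phi_m(p^\star)$ gives
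$$J(p^\star)-J(p)\le\langle G(p),p^\star-p\rangle+\kappa\|x\|_\infty^2 .$$
Here $G$ is the adversary's policy gradient with the critic in place of the value function. This inequality plays the role of the gradient dominance condition of Wang et al. (2025, Theorem 4.4), without rectangularity and without $M$.

### 3.2. Algorithm and Global Guarantee

Rarely visited states tolerate larger relative errors, so we use a nonuniform grid. For $\alpha\in(0,1]$ and $h=\sqrt\alpha/4$, let $\mathcal M_\alpha$ consist of the vectors $m$ such that:

- one coordinate is a power of two in $[1,6S]$;
- the other $n$ coordinates are $\sinh^2(k_sh)$, for positive integers $k_s$ with $\sum_sk_s\le5n/h$.

**Lemma 3.4** (Covering). *We have $|\mathcal M_\alpha|\le(440/\sqrt\alpha)^{n}$. For every irreducible chain with ${\rm sp}(v)\le\kappa$, some $m\in\mathcal M_\alpha$ satisfies $\Phi_m(P,c)\ge J-2\alpha\kappa$.*

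---

**Algorithm 1** Entropic critic search

**Input:** policy $\pi$, span bound $H\ge1$, accuracy $\delta$

1. Set $\kappa=H$ and $\alpha=\delta/(2H)$.
2. For each $m\in\mathcal M_\alpha$, compute $p_m\in\arg\max_{p\in\mathcal P}\Phi_m(p)$.

**Output:** a kernel $p_m$ with the largest $J(p_m)$

---

**Theorem 3.5.** *Suppose that ${\rm sp}(v^{p^\star})\le H$ for some maximizer $p^\star$ of $J$. The choice $H=2T$ is always valid. Then Algorithm 1 returns a $\delta$-worst-case kernel after at most*
$$(CH/\delta)^{(S-1)/2}$$
*queries, where $C$ is an absolute constant.*

The queries are nonadaptive and can be solved in parallel. The same argument covers the normalized discounted cost with a positive initial distribution $\rho$. That cost is the average cost of the chain $(\gamma P^p+(1-\gamma)\mathbf 1\rho^\top,c^p)$, for which $H=1/(1-\gamma)$ is valid.

### 3.3. Slow Mixing and Projections

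The entropic critic uses the same scale $\kappa$ in every direction, which is wasteful when a chain has both fast and slow modes. Critics adapted to the orders of magnitude of the stationary flows avoid this waste, at the price of a larger constant in $S$.

**Theorem 3.6.** *There is a constant $C_S$, depending only on $S$, such that a deterministic algorithm finds a $\delta$-worst-case kernel with at most*
$$C_S\,\log^{2S-1}(2T/\delta)\;\delta^{-(S-1)/2}$$
*queries.*

Both bounds can be nearly attained with the same access to $\mathcal P$ that Langevin dynamics uses.

**Proposition 3.7.** *After enlarging $C$ and $C_S$, Theorem 3.5 with $H=2T$ and Theorem 3.6 hold for algorithms whose only queries are Euclidean projections, with an additional factor $O\big(S^4A^2\log(SAT/\delta)\big)$.*

## 4. Lower Bounds

We now show that the exponent $(S-1)/2$ is optimal. Section 4.1 gives a general principle, which Sections 4.2 and 4.3 apply to fast and slow chains.

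### 4.1. General Properties

**Lemma 4.1** (Hidden Kernels). *Let $\mathcal P_0$ be a nonempty compact convex set of kernels. Let $p_1,\dots,p_N$ be kernels such that*
$$\tfrac12(p_i+p_j)\in\mathcal P_0\quad(i\ne j),\qquad J(p_i)>\max_{\mathcal P_0}J+\delta .$$
*Suppose that an algorithm makes at most $K$ queries and succeeds with probability at least $1/2$ on each set $\mathcal P_i={\rm conv}(\mathcal P_0\cup\{p_i\})$. Then $K\ge N/2-1$.*

### 4.2. Rapidly Mixing Ambiguity Sets

**Theorem 4.2.** *For $S,A\ge2$, $T\ge1$, and $\delta\le10^{-2}$,*
$$\mathcal K(S,A,T,\delta)\ge\tfrac12\big(10^{-5}/\delta\big)^{(S-1)/2}-1 .$$
*The hard instances have $t_{\rm mix}=1$ and $M\le9/7$.*

Together with Theorem 3.5, this gives $\mathcal K=\Theta(\delta^{-(S-1)/2})$ as $\delta\to0$ for fixed $S$ and $T$, uniformly in $A\ge2$. For bounded $T$, the two bounds differ only in the constant inside the power.

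The Langevin bound of Wang et al. (2025, Theorem 4.6) displays a factor $\delta^{-a}$. Its proof gives a count exponential in a Gibbs parameter that grows with $1/\delta$, so the constants there depend on $\delta$. Theorem 4.2 shows that some such dependence is unavoidable. No projection method has a bound $C(S,A,t_{\rm mix},M)\,\delta^{-a}$ for all ambiguity sets with $a$ independent of $S$. By Markov's inequality, this also applies to guarantees in expectation.

### 4.3. Slowly Mixing Ambiguity Sets

**Theorem 4.3.** *For $S\ge3$, $A\ge2$, $T\ge100^S$, and $\delta\le10^{-5}$,*
$$\mathcal K(S,A,T,\delta)\ge c_S\,(\log T)^{S-3}\,\delta^{-(S-1)/2}-1,$$
*where $c_S>0$ depends only on $S$.*

In these instances, a slow transition passes through a sequence of rarely visited states. Its probability can be divided among the steps at many different orders of magnitude, and a single convex program can inspect only one such division.

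## 5. Conclusion

We determined the number of convex programs needed for worst-case transition evaluation. Its exponent in $1/\delta$ is half the dimension of the state simplex, regardless of the number of actions. For fixed $S\ge4$, the mixing time enters through a power of its logarithm. We have bounded that power between $S-3$ and $2S-1$ but have not identified it. The lower bounds concern oracle access and do not exclude faster methods for explicitly described sets. Determining the corresponding exponent for optimization over policies is a natural next step.

## A. Auxiliary Lemmas

For $\varepsilon\in[0,1)$, the *restarted* version of $(P,c)$ is $(\tilde P,c)$, where $\tilde P=(1-\varepsilon)P+(\varepsilon/S)\mathbf 1\mathbf 1^\top$. Tildes denote its associated quantities. The first lemma is standard.

**Lemma A.1.** *If $P$ has mixing time $t\le T$, then ${\rm sp}(v)\le2T$, ${\rm sp}(\tilde v)\le2T$, and $|\tilde J-J|\le2\varepsilon T$.*

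*Proof.* Any two rows of $P^t$ are within $1/2$ in $\ell_1$, so $P^t$ contracts spans by a factor $1/4$. Since $P$ never increases spans, $\sum_{k\ge0}{\rm sp}(P^kc)\le4t/3$.

We may take $\tilde v=\sum_k(\tilde P^kc-\tilde J\mathbf 1)$, and $\tilde P^kc-(1-\varepsilon)^kP^kc$ is a constant vector. This bounds ${\rm sp}(\tilde v)$, and the case $\varepsilon=0$ bounds ${\rm sp}(v)$. Finally,
$$J-\tilde J=\tilde d^\top(P-I)v=\tilde d^\top(P-\tilde P)v=\varepsilon\big(\tilde d^\top Pv-\mathbf 1^\top v/S\big),$$
whose absolute value is at most $\varepsilon\,{\rm sp}(v)$. ∎

**Lemma A.2** (Entropy Inequality). *Let $(P,c)$ be irreducible, let $\nu$ be a positive vector, and put $r=(P^\top\nu)/\nu$. If $m=\nu\,e^{v/\kappa+x}$, then*
$$\Phi_m(P,c)\ge J-\kappa\max_s\big(r_se^{-x_s}-1+x_s\big).$$

*Proof.* We have $u_m(\mu)-v=\kappa(\log(\nu/\mu)+x)$. By (1) and the inequality $\log y\ge1-1/y$,
$$\begin{aligned}
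\frac{\mathcal L(\mu,u_m(\mu))-J}{\kappa}
&=\sum_{s,s'}\mu_sP_{ss'}\log\frac{\nu_{s'}\mu_se^{x_{s'}}}{\mu_{s'}\nu_s}-\mu^\top x\\
&\ge1-\sum_{s,s'}\nu_sP_{ss'}\frac{\mu_{s'}}{\nu_{s'}}e^{-x_{s'}}-\mu^\top x\\
&=-\sum_s\mu_s\big(r_se^{-x_s}-1+x_s\big).
\end{aligned}$$
Take the infimum over $\mu$. ∎

For an irreducible chain, define the flows $Q_{ss'}=d_sP_{ss'}$ and the matrix $\Lambda={\rm diag}(d)(I-P)$. Then $(\Lambda y)_s=\sum_{s'}Q_{ss'}(y_s-y_{s'})$. The kernel of $\Lambda$ consists of the constant vectors, and its range is $\mathbf 1^\perp$. Hence $\Lambda$ is invertible on $\mathbf 1^\perp$.

The next estimate is independent of the mixing time, in the spirit of entrywise perturbation theory (O'Cinneide, 1993).

**Lemma A.3** (Flow Inequality). *For all $y\in\mathbb R^S$, $\ \sum_{s,s'}Q_{ss'}|y_s-y_{s'}|\le n\|\Lambda y\|_1$.*

*Proof.* Order the states so that $y_1\ge\dots\ge y_S$. By stationarity, the flows into and out of $\{1,\dots,k\}$ have a common value $q_k$. Using $d_{s'}=\sum_sQ_{ss'}$,
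$$\sum_{s\le k}(\Lambda y)_s=\sum_{s>k\ge s'}Q_{ss'}y_{s'}-\sum_{s\le k<s'}Q_{ss'}y_{s'}\ge q_k(y_k-y_{k+1}).$$
The left side is at most $\|\Lambda y\|_1/2$, because $\Lambda y$ sums to zero. The sum in the lemma equals $\sum_{k=1}^n2q_k(y_k-y_{k+1})$. ∎

## B. Omitted Proofs in Section 3

*Proof of Lemma 3.1.* The function $\Phi_u$ is an infimum of affine functions of $(P,c)$. Choosing $\mu=d$ in (1) gives $\Phi_u\le J$. ∎

*Proof of Theorem 3.2.* Apply Lemma A.2 with $\nu=d$, so that $r=\mathbf 1$, and use $e^{-t}-1+t\le t^2$ for $|t|\le1$. Lemma 3.1 gives $\Phi_m\le J$ for every $m$, and $x=0$ gives equality. ∎

*Proof of Lemma 3.4.* There are at most $S(S+2)\le8^n$ choices for the position and value of the special coordinate. The remaining coordinates have
$$\binom{\lfloor5n/h\rfloor}{n}\le(5e/h)^n\le(55/\sqrt\alpha)^n$$
choices. This proves the bound on $|\mathcal M_\alpha|$.

Now shift $v$ so that $0\le v\le\kappa$, and set
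$$\nu^\top=\frac{\alpha}{1+\alpha}\sum_{k\ge0}(1+\alpha)^{-k}\,\mathbf 1^\top P^k .$$
Then $\sum_s\nu_s=S$, $\nu_s\ge\alpha/(1+\alpha)$, and $P^\top\nu=(1+\alpha)\nu-\alpha\mathbf 1$. In the notation of Lemma A.2,
$$r_s=1+\alpha-\alpha/\nu_s .$$

Choose $\lambda\in[1,2)$ so that the largest coordinate of $y=\lambda\nu e^{v/\kappa}$ is a power of two. We have $y\ge\nu$ and $\sum_sy_s\le2eS<6S$, so this coordinate lies in $[1,6S]$. Let $m$ agree with $y$ there.

For every other $s$, write $y_s=\sinh^2\theta_s$ with $\theta_s>0$, and put $k_s=\lceil\theta_s/h\rceil$ and $m_s=\sinh^2(k_sh)$. Since $\theta_s\le\sqrt{y_s}$ and $S\le2n$, Cauchy–Schwarz gives $\sum_s\theta_s\le\sqrt{6nS}\le4n$. Thus $\sum_sk_s\le n+4n/h\le5n/h$, and $m\in\mathcal M_\alpha$.

Let $x=\log(m/y)$. On the rounded coordinates, concavity of $\log\sinh$ gives $0\le x_s\le2h\coth\theta_s=2h\sqrt{1+1/y_s}$. Hence, for all $s$,
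$$0\le x_s\le\tfrac12\sqrt{\alpha+\alpha/\nu_s}\le\tfrac12\sqrt3<1 .$$
For $t\in[0,1]$ we have $1+(t-1)e^t=\sum_{k\ge2}(k-1)t^k/k!\le t^2$. Therefore
$$r_se^{-x_s}-1+x_s=e^{-x_s}\Big(\alpha-\frac{\alpha}{\nu_s}+1+(x_s-1)e^{x_s}\Big)\le e^{-x_s}\Big(\alpha-\frac{\alpha}{\nu_s}+x_s^2\Big)\le2\alpha .$$
Apply Lemma A.2 to $\lambda\nu$, which has the same ratio vector $r$. ∎

*Proof of Theorem 3.5.* Let $m$ be given by Lemma 3.4 for the chain of $p^\star$. Then
$$J(p_m)\ge\Phi_m(p_m)\ge\Phi_m(p^\star)\ge J(p^\star)-\delta .$$
The number of queries is $|\mathcal M_\alpha|$, and Lemma A.1 justifies $H=2T$. ∎

*Proof of Theorem 3.6.* Restart every chain with $\varepsilon=\delta/(8T)$. The restarted chain is affine in $p$, and $|\tilde J-J|\le\delta/4$ on $\mathcal P$. We construct a family of critics of the stated size with the following property:

$(\ast)$ Every chain $(P,c)$ with all entries of $P$ at least $\varepsilon/S$ has $\Phi_u(P,c)\ge J-\delta/4$ for some $u$ in the family.

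Given such a family, maximize each $\Phi_u(\tilde P^p,c^p)$ over $\mathcal P$ and return the best answer. As in Theorem 3.5, the total loss is at most $3\delta/4$.

**Step 1: types.** The chains in $(\ast)$ have $d_s\ge\varepsilon/S$ and $Q_{ss'}\ge(\varepsilon/S)^2$. Put $\theta=1/(8S^4)$. The *type* of a chain consists of:

1. the integers $\lfloor\theta^{-1}\log d_s\rfloor$;
2. a maximum spanning tree for the edge weights $Q_{ss'}+Q_{s's}$, with the weight of each tree edge rounded down to a power of two;
3. the integers $\lfloor Q_{ss'}/(\theta b_{ss'})\rfloor$ for $s\ne s'$, where $b_{ss'}$ is the least rounded weight on the tree path from $s$ to $s'$.

Maximality of the tree gives $Q_{ss'}<2b_{ss'}$, so item 3 has $O_S(1)$ possibilities. With $L=\log(2T/\delta)$, items 1 and 2 have $O_S(L^S)$ and $O_S(L^{S-1})$ possibilities. Choose one representative of each type that occurs.

**Step 2: comparison within a type.** Consider a chain, and mark the quantities of its representative with hats. For $s\ne s'$, we have $|Q_{ss'}-\hat Q_{ss'}|\le\theta b_{ss'}$. The triangle inequality along the tree path and Lemma A.3 give
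$$b_{ss'}|y_s-y_{s'}|\le\sum_{i,j}\hat Q_{ij}|y_i-y_j|\le n\|\hat\Lambda y\|_1 .$$
Summing over pairs, $\|(\Lambda-\hat\Lambda)y\|_1\le\theta S^3\|\hat\Lambda y\|_1$. As operators on $\mathbf 1^\perp$, therefore,
$$\Lambda\hat\Lambda^{-1}=I+E,\qquad\|E\|\le\theta S^{7/2}\le1/8 .$$
Item 1 also gives $\|d/\hat d-\mathbf 1\|_\infty\le2\theta$.

**Step 3: critics.** Let $\Gamma$ be the orthogonal projection onto $\mathbf 1^\perp$. For $w\in\mathbf 1^\perp$, define the bounded critic
$$u_w(\mu)=\hat\Lambda^{-1}\big(w-\Gamma(\mu/\hat d)\big).$$
Normalize $v\in\mathbf 1^\perp$ and set $w^\circ=\hat\Lambda v+\Gamma(d/\hat d)$. The vector $\Lambda v=d\,(c-J\mathbf 1)$ has norm at most one, so $\|\hat\Lambda v\|\le8/7$. Thus $\|w^\circ\|\le8/7+2\theta\sqrt S\le2$.

Fix $\mu$, and let $g=(\mu-d)/d$ and $f=\Gamma g$. Since $d^\top g=0$, we have $\|g\|_\infty\le{\rm sp}(g)\le2\|f\|$. Consequently,
$$\Gamma\big((\mu-d)/\hat d\big)=f+f',\qquad\|f'\|\le4\theta\sqrt S\,\|f\|\le\|f\|/8 .$$
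For every $y$, $\mu^\top(P-I)y=-(\mu/d)^\top\Lambda y=-f^\top\Lambda y$. Substituting into (1),
$$\begin{aligned}
\mathcal L(\mu,u_w(\mu))-J&=f^\top(I+E)\big(f+f'-(w-w^\circ)\big)\\
&\ge\tfrac{47}{64}\|f\|^2-\tfrac98\|f\|\,\|w-w^\circ\|\\
&\ge-\tfrac12\|w-w^\circ\|^2 .
\end{aligned}$$
For each type, let $w$ range over a $\sqrt{\delta/2}$-net of the radius-two ball in $\mathbf 1^\perp$. Such a net exists with at most $(7/\sqrt\delta)^n$ points. The resulting family satisfies $(\ast)$ and has size $O_S(L^{2S-1}\delta^{-n/2})$. ∎

*Proof of Proposition 3.7.* Restart with $\varepsilon=\delta/(8T)$, and let $p^\star$ maximize $J$. Use either the family $(\ast)$ or the entropic critics with $\kappa=2T$ and $\alpha=\delta/(16T)$. In both cases some critic $u$ satisfies
$$\phi:=\Phi_u(\tilde P^{p^\star},c^{p^\star})\ge\tilde J(p^\star)-\delta/4 .$$
It suffices to find $p\in\mathcal P$ with $\tilde J(p)\ge\phi-\delta/4$. We run the procedure below for every critic and return the kernel with the largest $J$ among those encountered.

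On $\{\mu\ge(\varepsilon/S)\mathbf 1\}$, all critics are bounded entrywise by some $U={\rm poly}(S,T,1/\delta)$. For entropic critics this follows from the definition of the grid. For the others it follows from Lemma A.3 and $\hat Q_{ss'}\ge(\varepsilon/S)^2$.

Let $D=S^2A$. Given $p\in\mathcal P$, put $\mu=\tilde d^p$ and consider the affine function
$$y\mapsto\mu^\top\big(c^y+(\tilde P^y-I)u(\mu)\big),\qquad y\in\mathbb R^D .$$
It equals $\tilde J(p)$ at $p$ and is at least $\phi$ at $p^\star$. Its gradient $g$ has norm at most $G=\sqrt S(1+U)$. Set $\rho=\delta/(8G)$.

Run the ellipsoid method from the ball of radius $\sqrt{SA}+\rho$ about the origin. At a center $z$, compute $p={\rm Proj}_{\mathcal P}(z)$ and cut as follows.

- If $\|z-p\|>\rho$, keep $\{y:\langle z-p,y-z\rangle\le0\}$. This half-space contains the ball $B(p^\star,\rho)$, because $\langle z-p,p^\star-p\rangle\le0$.
- Otherwise, keep $\{y:\langle g,y-z\rangle\ge0\}$, stopping if $g=0$. If $\tilde J(p)<\phi-\delta/4$, then every $y\in B(p^\star,\rho)$ satisfies $\langle g,y-z\rangle\ge\langle g,p^\star-p\rangle-2\rho G>0$.

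Until a suitable $p$ is found, every ellipsoid therefore contains $B(p^\star,\rho)$. A central cut multiplies the volume by at most $e^{-1/(2D+2)}$ (Grötschel et al., 1988). A suitable $p$ thus appears within $O(D^2\log(SA/\rho))$ projections. ∎

## C. Omitted Proofs in Section 4

*Proof of Lemma 4.1.* We first claim that a convex set $\mathcal B$ disjoint from $\mathcal P_0$ meets at most one $\mathcal P_i$. Otherwise it contains points
$$z=ap_i+(1-a)y,\qquad z'=bp_j+(1-b)y',$$
with $i\ne j$, $y,y'\in\mathcal P_0$, and $a,b>0$. The point $(bz+az')/(a+b)\in\mathcal B$ is a convex combination of $(p_i+p_j)/2$, $y$, and $y'$. It therefore lies in $\mathcal P_0$, a contradiction.

Suppose a query $F$ has answer $z_0$ on $\mathcal P_0$. The set
$$\mathcal B=\{z:F(z)>F(z_0)\}\cup\{z:F(z)=F(z_0),\ \|z\|<\|z_0\|\}$$
is convex and disjoint from $\mathcal P_0$. If the answer on $\mathcal P_i$ differs from $z_0$, it lies in $\mathcal B$. This happens for at most one $i$.

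Fix the algorithm's random bits and answer its first $K$ queries according to $\mathcal P_0$. For all but at most $K$ indices $i$, this run coincides with the run on $\mathcal P_i$. A correct output for $\mathcal P_i$ lies in $\mathcal P_i\setminus\mathcal P_0$. By the claim applied to a singleton, the common output is correct for at most one of these indices.

The algorithm thus succeeds on at most $K+1$ instances. Averaging over the random bits gives $K+1\ge N/2$. ∎

In both constructions below, $\pi$ chooses actions 1 and 2 with equal probability. Any further actions are copies of action 1.

*Proof of Theorem 4.2.* Choose disjoint sets of states $B,B'$, each of size $\lfloor S/2\rfloor$. Put $\zeta=(\mathbf 1_B-\mathbf 1_{B'})/(24S)$ and $\beta=\sum_{s\in B}\zeta_s\ge1/72$. The costs are
$$c_{s1s'}=\mathbb 1\{s'\in B\},\qquad c_{s2s'}=\mathbb 1\{s'\notin B\}.$$
Let $X=[-1,1]^S\cap\mathbf 1^\perp$. For $x\in X$ and $t\in[-1,1]$, define a kernel, affine in $(x,t)$, by
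$$q=\frac{\mathbf 1+x/24}{S},\qquad p_{s1}=q+(x_s-t)\zeta,\qquad p_{s2}=q-(x_s-t)\zeta .$$
Every entry lies in $[\frac7{8S},\frac9{8S}]$. Hence so does every stationary probability under every policy, which gives $t_{\rm mix}=1$ and $M\le9/7$.

Under $\pi$, we have $P^p=\mathbf 1q^\top$ and $c^p_s=\frac12+\beta(x_s-t)$. Thus
$$J=\frac12+\beta\Big(\frac{\|x\|^2}{24S}-t\Big).$$
Let $\mathcal P_0$ correspond to $x\in X$ and $\|x\|^2/(24S)\le t\le1$. This set is compact and convex, and $J\le1/2$ on it.

Take a maximal subset $\{x^i\}_{i\le N}$ of $X$ with pairwise distances at least $\rho=\sqrt{9600S\delta}$. Let $p_i$ have parameters $x^i$ and $t_i=\|x^i\|^2/(24S)-100\delta$. Then $J(p_i)=\frac12+100\beta\delta>\frac12+\delta$. At the midpoint of $p_i$ and $p_j$,
$$t-\frac{\|x\|^2}{24S}=\frac{\|x^i-x^j\|^2}{96S}-100\delta\ge0,$$
so the midpoint lies in $\mathcal P_0$.

The balls of radius $\rho$ about the $x^i$ cover $X$. Every central $n$-dimensional section of $[-1,1]^S$ has volume at least $2^n$ (Vaaler, 1979), and each ball has $n$-dimensional volume at most $(2\pi e\rho^2/n)^{n/2}$, where $\pi$ now denotes the circle constant. Using $S\le2n$, we obtain $N\ge(10^{-5}/\delta)^{n/2}$. Lemma 4.1 completes the proof. ∎

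*Proof of Theorem 4.3.* Put $z=9/T$. The kernels are affine in parameters $a,x_1\in[\frac14,\frac12]$ and $x_2,\dots,x_n\in(0,\frac18]$:

- State 1 moves to state 2 with probability $x_1+a/4$ under action 1 and $x_1-a/4$ under action 2, and otherwise stays. The cost is one for moving under action 1 or staying under action 2, and zero otherwise. Thus $c^p_1=\frac12+\frac a4$.
- Under either action, state $i\in\{2,\dots,n\}$ moves to $i+1$ with probability $x_i$, moves to 1 with probability $a-x_i$, and otherwise stays. Its cost is $1/2$.
- Under either action, state $S$ moves to 1 with probability $za$ and otherwise stays. Its cost is $1/4$.

Every policy induces an irreducible, aperiodic chain whose rows each put mass at least $z/4$ on state 1. Since $2(1-z/4)^T\le2e^{-9/4}<1/4$, we have $t_{\rm mix}\le T$.

Define $R=x_1\cdots x_n/(za^{n+1})$. Under $\pi$, the balance equations give $d_{i+1}=d_ix_i/a$ for $i<n$, and $d_S=d_1aR$. Therefore
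$$J=\tfrac12+\tfrac14d_1a(1-R).$$
Let $\mathcal P_0$ correspond to $R\ge1$, that is,
$$(x_1\cdots x_n)^{1/n}\ge z^{1/n}a^{(n+1)/n}.$$
The left side is concave, and the right side is convex and bounded away from zero. Hence $\mathcal P_0$ is convex and compact. It contains the kernels with every $x_i$ maximal, and $J\le1/2$ on it.

**Hidden kernels.** Put $\eta=192\delta$ and $h=80\sqrt\delta$. Let the $p_i$ be the kernels with $R=e^{-\eta}$ and $\log x\in h\mathbb Z^n$. For these kernels, $d_2\le2d_1$, $d_{i+1}\le d_i/2$ for $2\le i<n$, and $d_S\le d_1/2$. Thus $d_1\ge1/6$, and
$$J-\tfrac12\ge(1-e^{-\eta})/96>\eta/192=\delta .$$

**Midpoints.** Take two hidden kernels, with parameters $(a,x)$ and $(a',x')$. Set $y_0=0$ and $y_i=\frac12\log(x_i/x_i')$. Because the two kernels have the same $R$, the mean $\bar y$ of $y_0,\dots,y_n$ equals $\frac12\log(a/a')$. With $\psi=\log\cosh$, their midpoint has
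$$\log R=-\eta+\sum_{i=0}^n\psi(y_i)-(n+1)\psi(\bar y).$$
Some $j$ has $|y_j|\ge h/2$. Replace both $y_0$ and $y_j$ by $y_j/2$, which preserves the mean, and apply Jensen's inequality. Since $h\le1$, this gives
$$\log R+\eta\ge\psi(y_j)-2\psi(y_j/2)=\log\big(1+\tanh^2(y_j/2)\big)\ge h^2/32\ge\eta .$$
The midpoint therefore lies in $\mathcal P_0$.

**Counting.** Let $\ell=(\log T)/(2n)$. Choose $x_1\in[\frac14,\frac12]$ and $x_2,\dots,x_{n-1}\in[e^{-\ell}/8,1/8]$, and let $R=e^{-\eta}$ determine $x_n$ from $a$. As $a$ ranges over $[\frac14,\frac12]$, $\log x_n$ sweeps an interval of length $(n+1)\log2$. All these values are admissible, because
$$x_n\le z\,8^{n-1}e^{n\ell}=9\cdot8^{n-1}/\sqrt T\le1/8 .$$
Each of these $n$ intervals for $\log x_i$ has length at least $2h$. An interval of length $b\ge2h$ contains at least $b/(2h)$ points of $h\mathbb Z$. Hence
$$N\ge\Big(\frac{\log2}{2h}\Big)^2\Big(\frac{\ell}{2h}\Big)^{n-2}=2c_S(\log T)^{S-3}\delta^{-(S-1)/2}$$
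for a constant $c_S>0$. Lemma 4.1 completes the proof. ∎
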